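\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{coro}[thm]{Corollary}
\newtheorem{prob}{Problem}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\title{Exact limits of undetectable hacking in remote state estimation when the sensor sees what the monitor sees}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A hacked sensor can transmit more often when an eavesdropper has missed packets, and less often otherwise, so that the record seen by a monitor keeps exactly its nominal law. We ask how unstable a plant the eavesdropper can track in this way against a given reference policy. We answer this for holding-time policies that are eventually constant and positive, in three scenarios: reliable acknowledgments (ACKs); lossy ACKs that the adversary overhears, when the holding times at which transmission is forbidden form an initial segment; and an audited sensor whose policy eventually always transmits. The adversary can keep its averaged expected error covariance bounded if and only if $\beta\rho_*<1$. Here $\beta$ is the squared spectral radius of the plant, and $\rho_*$ is the maximum, over all orders $\theta\ge1$, of a controlled R\'enyi growth rate $\rho_\theta$. If $\beta\rho_1<1<\beta\rho_*$, the least error under an $l_1$ tolerance $\epsilon$ is $\epsilon^{-\kappa+o(1)}$, with $\kappa=\log\beta/\log(1/\rho_*)-1$. The same law holds for the Kullback--Leibler rate if the sensor is audited or is never obliged to transmit. For random withholding in the first two scenarios, we find $\rho_*$ explicitly. Against an adversary whose channel is good enough to track the plant, this mechanism gives no secrecy once the spectral radius reaches $\sqrt2$.
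\end{abstract}

\section{Introduction}

\IEEEPARstart{W}{ireless} sensors in cyber-physical systems face two threats to confidentiality. Their packets can be overheard, and their software can be replaced. The second threat strengthens the first, because an intruder who decides when the sensor transmits can make it transmit when the eavesdropper most needs a packet.

Scheduling has been studied as a defense against passive eavesdropping. Tsiamis et al.~\cite{tsiamis} defined perfect secrecy as a bounded expected error at the legitimate estimator together with an unbounded one at the eavesdropper. They showed that withholding packets at random achieves it exactly when the legitimate channel is the better one. Leong et al.~\cite{leong} removed this channel condition by using acknowledgments (ACKs) and a threshold policy. Coding schemes with and without ACKs were given in \cite{codes,kennedy2}. Active eavesdroppers that interfere with the ACKs were considered in \cite{ding,kennedy}. The intruder of \cite{kennedy} blocks an ACK whenever it has missed the packet, which changes the ACK rate and can be detected.

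Our starting point is the model of Lu, Quevedo, Gupta, and Dey \cite{lu}. Their adversary reprograms the sensor and reports its own receptions to it. The attack counts as stealthy if the law of a finite window of the estimator's receptions changes by at most a positive tolerance. They show that a deterministic threshold policy retains secrecy when the ACKs are reliable. For lossy ACKs, they conclude that any positive tolerance lets an adversary with a good enough channel obtain a bounded error. Their attack adds transmissions on rare occasions, and its rarity is what keeps it within the tolerance.

This model contains a second hiding place. The monitor does not see which packets the adversary has missed. Extra transmissions after such misses can therefore be offset by slightly fewer transmissions at other times, leaving no trace at any horizon. We ask: \emph{for a given reference policy, how much does the adversary gain from this alone, and what does it cost to gain more?}

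Attacks that preserve an observed law, exactly or approximately, have been studied for linear systems \cite{bai} and for Markov decision processes (MDPs) \cite{karabag,illusory,santi1}. In particular, hiding a deviation behind partial observations is the theme of \cite{karabag}. A recent square-root law \cite{santi2} bounds the gain of a covert attacker in a finite MDP with observed states. These results do not give the limits sought here. Our cost grows exponentially in a hidden holding time, so it is determined by rare events, and the offset must be feasible after every record, however unlikely.

We treat three scenarios, specified in Section~\ref{sec:form}, in which the hacked sensor knows everything that the monitor sees. The contributions are the following.
\begin{itemize}
\item For each reference policy in these scenarios, we find the exact instability at which secrecy against undetectable hacking begins, including the boundary case (Theorem~\ref{thm:main}). The policy may be randomized, and the attacks may have arbitrary memory.
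\item In the regime where tracking requires a detectable attack but no forbidden decision, the adversary's least error grows as a power of the tolerance (Theorem~\ref{thm:price}). Off the boundary of this regime, we find the exact exponent for an $l_1$ tolerance. For the Kullback--Leibler (KL) rate we find it when the sensor is audited or never obliged to transmit, and within a factor of two otherwise.
\item For random withholding with reliable or overheard ACKs, we find the condition that replaces the channel comparison of \cite{tsiamis} when the sensor can be hacked (Corollary~\ref{cor:with}).
\end{itemize}
The rates that we use come from risk-sensitive dynamic programming \cite{howard}. The lower bound is a R\'enyi change of measure in the spirit of \cite{atar}. The main step is the matching attack, which switches between the optimal controls of many R\'enyi orders. The idea of letting a potential function select among scalar objectives comes from approachability theory \cite{blackwell,hart}.

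Section~\ref{sec:form} states the problem and Section~\ref{sec:rates} introduces the rates. Section~\ref{sec:undet} treats undetectable attacks, and Section~\ref{sec:price} treats small tolerances. Section~\ref{sec:with} specializes to random withholding. Examples and conclusions follow in Sections~\ref{sec:num} and~\ref{sec:conc}.

Notations: $o_{1:k}=(o_1,\dots,o_k)$, and a finite sequence of symbols is called a word. $\|V\|$ is the supremum norm, $\delta_i$ is the point mass at $i$, and $\KL(\cdot\|\cdot)$ is the KL divergence. Logarithms are natural.

\section{Problem formulation}
\label{sec:form}
\subsection{System model}

The plant and its measurement are
\[
x_{k+1}=Ax_k+w_k,\qquad y_k=Cx_k+v_k,
\]
with $x_k\in\mathbb{R}^{n_s}$ and independent white Gaussian noises of covariances $Q$ and $R>0$. The pair $(C,A)$ is observable and $(A,\sqrt Q)$ is controllable. We write $\beta$ for the square of the spectral radius of $A$ and assume $\beta>1$. The sensor runs a steady-state Kalman filter with error covariance $\bar P$.

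The sensor sends its estimate at time $k$ if $\nu_k=1$ and is silent if $\nu_k=0$. A transmitted packet reaches the legitimate estimator ($\gamma_k=1$) with probability $\lambda\in(0,1)$. It reaches the adversary ($\gamma^e_k=1$) with probability $\lambda_e\in(0,1)$. Put
\[
q=1-\lambda_e .
\]
Each reception at the estimator produces an ACK, which arrives at the sensor ($\gamma_k^a=1$) with probability $\lambda_a\in(0,1]$. All channel outcomes are independent of each other and of the plant.

Let $\eta_k$, $\eta^e_k$, and $\eta_k^s$ be the times elapsed since the last reception at the estimator, the last reception at the adversary, and the last ACK received. The two error covariances are $f^{\eta_k}(\bar P)$ and $f^{\eta^e_k}(\bar P)$, where $f(X)=AXA^\top+Q$. The adversary's averaged expected error covariance (AEEC) is
\[
J_e=\limsup_{T\to\infty}\frac1T\sum_{k=1}^T\EE\tr f^{\eta_k^e}(\bar P).
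\]
The estimator's AEEC $J_l$ is defined in the same way from $\eta_k$. Perfect secrecy means $J_l<\infty$ and $J_e=\infty$.

For each $\beta'>\beta$ there is a constant $K_0$ such that
\begin{equation}
K_0^{-1}\beta^n-K_0\le\tr f^n(\bar P)\le K_0(\beta')^n,\qquad n\ge0.\label{eq:trace}
\end{equation}
The upper bound follows from Gelfand's formula. The lower bound holds because $f^n(\bar P)\ge A^{n-n_s}f^{n_s}(0)(A^\top)^{n-n_s}$ for $n\ge n_s$, and $f^{n_s}(0)>0$ by controllability.

Without an intrusion, the sensor uses the following reference policy.

\smallskip
\noindent\textbf{Policy 1:} At time $k+1$, transmit with probability $\tau_{\eta^s_k}$. There is an integer $L\ge1$ such that $\tau_i=\tau_L>0$ for all $i\ge L$.
\smallskip

The initial values are $\eta^s_0=L$ and $\eta_0=\eta^e_0=0$.

\subsection{Problem setup}

A monitor records a symbol $o_k$ at each time. Throughout the paper, one of three scenarios is in force.
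\begin{itemize}
\item[S1)] \emph{Reliable ACKs.} Here $\lambda_a=1$ and $o_k=\nu_k\gamma_k$.
\item[S2)] \emph{Overheard ACKs.} Here $\lambda_a<1$ and $o_k=\nu_k\gamma_k$. The adversary overhears every ACK and passes it to the hacked sensor. We assume that $\tau_i>0$ implies $\tau_{i+1}>0$, as holds for all threshold policies.
\item[S3)] \emph{Audited sensor.} Here $\lambda_a$ is arbitrary and $o_k=(\nu_k,\gamma_k^a)$. We assume $\tau_L=1$.
\end{itemize}
As in \cite{lu}, the adversary reliably reports its receptions to the sensor. A \emph{malicious policy} is any randomized rule that chooses $\nu_{k+1}$ from $(\nu_j,o_j,\gamma_j^a,\nu_j\gamma^e_j)_{j\le k}$. It does not use the plant signals, so the packet contents do not help the monitor. The policy is \emph{undetectable} if the whole process $(o_k)_{k\ge1}$ has the same law as under Policy~1.

Let $W_\nu$ be the law of $o_k$ given $\nu_k=\nu$, and put
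\[
p_u=uW_1+(1-u)W_0,\qquad u\in[0,1].
\]
Let the \emph{belief} $b_k$ be the conditional law of $\min(\eta_k^s,L)$ given $o_{1:k}$, computed under Policy~1. It obeys a recursion $b_{k+1}=\phi(b_k,o_{k+1})$ with $b_0=\delta_L$. Let $\mathbb B$ be the set of reachable beliefs. In S1 and S3, $\mathbb B=\{\delta_0,\dots,\delta_L\}$, and the holding-time update defines $\phi$ for every symbol. In S2 the set $\mathbb B$ may be infinite, and every word has positive probability (Appendix~\ref{app:struct}). Thus $b_k$ is defined for every record. Write
\[
\tau(b)=\sum_i b(i)\tau_i,\qquad p(o\mid b)=p_{\tau(b)}(o).
\]

For a malicious policy, define
\[
t_k=\PP(\nu_{k+1}=1\mid o_{1:k}),\qquad \Delta_k=|t_k-\tau(b_k)|.
\]
Given the record, the next symbol has law $p_{t_k}$. Hence the policy is undetectable if and only if all $\Delta_k$ vanish almost surely. Let $\mathcal P_0^T$ and $\mathcal P_1^T$ be the laws of $o_{1:T}$ under the reference and the malicious policy. For $\alpha\ge1$, set
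\begin{align*}
d_\alpha&=\limsup_{T\to\infty}\frac1T\sum_{k=0}^{T-1}\EE\Delta_k^\alpha,\\
d_{\KL}&=\limsup_{T\to\infty}\frac1T\KL(\mathcal P_1^T\|\mathcal P_0^T).
\end{align*}
Up to a constant factor, $d_1$ is the mean $l_1$ distance between the true and the nominal law of the next symbol. The rate $d_{\KL}$ is the usual information-theoretic measure of stealthiness \cite{bai}. The total variation distance between $W_0$ and $W_1$ is at least $\lambda$. So the chain rule and the inequalities of Pinsker and Jensen give
\begin{equation}
d_\alpha\le d_1,\qquad d_\alpha\le\Big(\frac{d_{\KL}}{2\lambda^2}\Big)^{\alpha/2},\qquad 1\le\alpha\le2.\label{eq:pinsker}
\end{equation}

\begin{prob}
Given Policy~1, decide whether an undetectable policy with $J_e<\infty$ exists. If none does, find the growth as $\epsilon\downarrow0$ of
\[
J_1(\epsilon)=\inf_{d_1\le\epsilon}J_e,\qquad J_{\KL}(\epsilon)=\inf_{d_{\KL}\le\epsilon}J_e .
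\]
\end{prob}

\section{Decay rates of the adversary's holding time}
\label{sec:rates}

We first look at a single run of misses at the adversary. If the sensor transmits with probability $u$, then the monitor sees $o$ and the adversary receives nothing with probability
\[
m_u(o)=quW_1(o)+(1-u)W_0(o).
\]
Let $U(b)=[0,1]$ if $0<\tau(b)<1$, and $U(b)=\{\tau(b)\}$ otherwise. Choosing $u\in U(b)$ means making no decision that the reference policy rules out after the given record. For such $u$, $m_u(o)=0$ whenever $p(o\mid b)=0$. For the other symbols, define
\[
r(b,u,o)=m_u(o)/p(o\mid b).
\]

Let $\PP_b$ be the reference law of the symbols when the initial belief is $b$, and call a word \emph{possible} if it has positive probability under $\PP_b$. A \emph{plan} from $b$ assigns a number $u_j\in U(b_j)$ to each possible word $o_{1:j}$. Its \emph{weight} is
\[
Z_n=\prod_{j=0}^{n-1}r(b_j,u_j,o_{j+1})=\frac{m(o_{1:n})}{\PP_b(o_{1:n})},
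\]
where $m(o_{1:n})=\prod_j m_{u_j}(o_{j+1})$. Thus $\EE_bZ_n$ is the probability that the adversary receives nothing during $n$ steps of the plan. The \emph{passive plan} is $u_j=\tau(b_j)$. All its factors $r$ are at most one.

For $\theta\ge1$, define
\begin{equation}
V_{\theta,n}(b)=\min_{\text{plans}}\EE_bZ_n^\theta=\min_{\text{plans}}\sum_{\mathbf o}m(\mathbf o)^\theta\,\PP_b(\mathbf o)^{1-\theta},\label{eq:V}
\end{equation}
where $\mathbf o$ ranges over the possible words of length $n$. The last sum is the one that defines the R\'enyi divergence of order $\theta$. We have $V_{\theta,0}=1$, $V_{\theta,n}\le1$, and
\begin{equation}
V_{\theta,n+1}(b)=\min_{u\in U(b)}\sum_{o}\frac{m_u(o)^\theta}{p(o\mid b)^{\theta-1}}V_{\theta,n}(\phi(b,o)),\label{eq:dp}
\end{equation}
with the sum taken over $p(o\mid b)>0$. Concatenating plans shows that $\|V_{\theta,n}\|$ is submultiplicative in $n$. We can therefore set
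\begin{equation}
\rho_\theta=\lim_{n\to\infty}\|V_{\theta,n}\|^{1/n}=\inf_{n\ge1}\|V_{\theta,n}\|^{1/n},\quad
\rho_*=\sup_{\theta\ge1}\rho_\theta.\label{eq:rho}
\end{equation}
In S1 and S3, (\ref{eq:dp}) is a recursion on $L+1$ states with a scalar convex minimization at each state.

Two rates serve as baselines. The rate $\rho_1$ is the best that any plan achieves, however conspicuous. The rate $\rho_{\rm p}=\lim_n(\sup_b\EE_bZ_n)^{1/n}$ of the passive plan describes eavesdropping without an intrusion.

\begin{lem}\label{lem:struct}
There are $c\in(0,1)$, $g>0$, an integer $D$, and a partition of $\mathbb B$ into finitely many classes such that:
\begin{itemize}
\item[i)] Every nonzero value of $\tau(b)$, $1-\tau(b)$, and $p(o\mid b)$ is at least $c$. In particular, $m_u(o)\le p_u(o)\le p(o\mid b)/c$ for $u\in U(b)$.
\item[ii)] The passive plan has $Z_n\le e^{-gn}$ for every $b$ and every possible word of length $n\ge L+1$.
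\item[iii)] Under every $\PP_b$, the belief $b_D$ lies in any prescribed class with probability at least $c$.
\item[iv)] If $b$ and $b'$ are in the same class, then $V_{\theta,n}(b)\ge c^{\theta-1}V_{\theta,n}(b')$.
\end{itemize}
\end{lem}
\begin{proof}
See Appendix~\ref{app:struct}.
\end{proof}

\begin{prop}\label{prop:rates}
The supremum in (\ref{eq:rho}) is attained at some $\theta_*$, and
\[
q\le\rho_1\le\rho_*\le\rho_{\rm p}<1.
\]
Moreover, $\rho_*<\rho_{\rm p}$ whenever $\rho_1<\rho_{\rm p}$. In S2, $\rho_1=q$.
\end{prop}
\begin{proof}
Lemma~\ref{lem:struct}-ii) gives $\rho_{\rm p}\le e^{-g}$ and
\begin{equation}
\rho_\theta\le e^{-g(\theta-1)}\rho_{\rm p}.\label{eq:decay}
\end{equation}
For $\theta<\theta'$, the bound $r\le1/c$ gives $\rho_{\theta'}\le c^{\theta-\theta'}\rho_\theta$, and Jensen's inequality gives $\rho_\theta\le\rho_{\theta'}^{\theta/\theta'}$. So $\rho_\theta$ is upper semicontinuous and tends to zero. Also $\rho_1\ge q$, since $\sum_om_u(o)\ge q$. Hence the supremum is attained. If $\theta_*=1$ then $\rho_*=\rho_1$, and otherwise $\rho_*<\rho_{\rm p}$ by (\ref{eq:decay}). In S2, $\tau(b)>0$ for all $b$, so $u_j\equiv1$ is a plan, and it has $\EE_bZ_n=q^n$.
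\end{proof}

\section{Undetectable malicious transmission policy}
\label{sec:undet}

We now show that $\rho_*$ is the best decay rate of the adversary's holding time that leaves the record's law unchanged.

\subsection{A bound for all malicious policies}

Under an undetectable policy, the weight $Z_n$ is the conditional probability of a run of misses given the record. It is therefore at most one, and $\EE Z_n\ge\EE Z_n^\theta$ for every $\theta\ge1$. This is why all orders appear in (\ref{eq:rho}). The next proposition makes the argument robust to small deviations. Put
\[
F(n)=\liminf_{T\to\infty}\frac1T\sum_{k=1}^T\PP(\eta_k^e\ge n).
\]
We call the setup \emph{regular} if S3 holds or if $\tau_i<1$ for all $i$. In a regular setup, any choice outside $U(b)$ risks a symbol that is impossible under Policy~1.

\begin{prop}\label{prop:conv}
Let $\theta\ge1$, $\delta\in(0,1)$, and $\alpha=\min(\theta,2)$. For every malicious policy and every $n\ge1$,
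\begin{equation}
F(n)\ge c^{\theta-1}(c-Dd_1)(1-\delta)^{2\theta n}\rho_\theta^n-\frac{n\,d_\alpha}{(\delta c)^{\alpha}}.\label{eq:conv}
\end{equation}
If the setup is regular and $d_{\KL}<\infty$, then (\ref{eq:conv}) holds with $\alpha=2$ for every $\theta\ge1$.
\end{prop}
\begin{proof}
See Appendix~\ref{app:conv}.
\end{proof}

\subsection{Synthesis of the attack}

It is not enough to use the plan that is optimal for the order $\theta_*$. In general its weight grows without bound along unlikely records, and there the deviation cannot be offset. We instead raise the order as the weight grows. This keeps the weight small on \emph{every} record, at an arbitrarily small loss in the mean rate.

\begin{lem}\label{lem:plan}
For each $\rho>\rho_*$ there are $K_1,\sigma>0$ and, for every $b\in\mathbb B$, a plan such that
\begin{equation}
Z_n\le K_1e^{-\sigma n}\quad\text{and}\quad\EE_bZ_n\le K_1\rho^n\label{eq:plan}
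\end{equation}
for all $n\ge0$. The first bound holds on every possible word.
\end{lem}
\begin{proof}
See Appendix~\ref{app:plan}.
\end{proof}

Fix $\rho\in(\rho_*,1)$ and call this plan the \emph{covert plan}. Fix also $\tilde\rho\in(\rho_1,1)$. Repeating the minimizers of $V_{1,B'}$ in blocks of a large length $B'$ gives a \emph{fast plan}, which satisfies $\EE_bZ_n\le K_2\tilde\rho^{\,n}$ for all $b$ and $n$. The attack has two thresholds $M<N\le\infty$. The fast plan is needed only when $N$ is finite, in Section~\ref{sec:price}.

\smallskip
\noindent\textbf{Policy 2:} If $\eta^e_k=i$, transmit at time $k+1$ with the probability $u_k(i)$ defined as follows.
\begin{itemize}
\item For $M\le i<N$, follow the covert plan started at time $k-i+M$ from the belief at that time.
\item For $i\ge N$, follow the fast plan started at time $k-i+N$ from the belief at that time.
\item For $i<M$, use the balancing probability
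\begin{equation}
\bar u_k=\tau(b_k)-\frac{\sum_{M\le j<N}z_k(j)\,[u_k(j)-\tau(b_k)]}{1-\sum_{M\le j<N}z_k(j)}.\label{eq:bal}
\end{equation}
\end{itemize}
Here $z_k(j)=\PP(\eta^e_k=j\mid o_{1:k},\,\eta_k^e<N)$, taken to be zero if the conditioning event is null.
\smallskip

The definition is recursive, since $z_k$ depends only on the rules used before time $k+1$. Each $u_k(i)$ is a function of $o_{1:k}$, which the hacked sensor knows. What has to be checked is that $\bar u_k$ is always a probability.

\begin{prop}\label{prop:ach}\textbf{(Feasibility):}
There are $M$, $N_0$, and $K_3$ such that Policy~2 is well defined for every $N\ge N_0$, including $N=\infty$, and for all $k$,
\begin{equation}
\PP(\eta^e_k=i)\le\begin{cases}K_3\rho^{i},& i\le N,\\ K_3\rho^N\tilde\rho^{\,i-N},&i>N.\end{cases}\label{eq:tail}
\end{equation}
If $N=\infty$, the policy is undetectable. If $N<\infty$, then $\max(d_1,d_{\KL})\le K_3\rho^N$.
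\end{prop}
\begin{proof}
See Appendix~\ref{app:ach}.
\end{proof}

\subsection{The critical instability}

\begin{thm}\label{thm:main}\textbf{(Exact limit of undetectable hacking):}
In each of S1--S3, an undetectable policy with $J_e<\infty$ exists if and only if
\[
\beta\rho_*<1 .
\]
If $\beta\rho_*\ge1$, then $J_e=\infty$ even for all policies with $d_1=0$ or $d_{\KL}=0$.
\end{thm}
\begin{proof}
If $\beta\rho_*<1$, choose $\beta'>\beta$ and $\rho>\rho_*$ with $\beta'\rho<1$. Policy~2 with $N=\infty$ is undetectable, and (\ref{eq:trace}) and (\ref{eq:tail}) give $J_e<\infty$.

Now let $\beta\rho_*\ge1$. An undetectable policy has $d_1=0$. By (\ref{eq:pinsker}), either of $d_1=0$ and $d_{\KL}=0$ gives $d_\alpha=0$ for all $\alpha\in[1,2]$. Taking $\theta=\theta_*$ and $\delta\downarrow0$ in (\ref{eq:conv}) yields $F(n)\ge c^{\theta_*}\rho_*^n$. Since
\[
\EE\beta^{\eta_k^e}=1+(1-\beta^{-1})\sum_{n\ge1}\beta^n\PP(\eta^e_k\ge n),
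\]
Fatou's lemma and (\ref{eq:trace}) give $J_e=\infty$.
\end{proof}

Proposition~\ref{prop:rates} now has a practical meaning. Whenever some plan improves on the passive rate, an undetectable attack improves on it too. In S3 this remains true although every transmission decision is logged.

One case of \cite{lu} is not among S1--S3: the ACKs are lossy, they are not overheard, and only $\nu_k\gamma_k$ is monitored. For this case we obtain bounds but not the exact threshold. Under the assumption on $\tau_i$ in S2, all lower bounds on $J_e$ from S2 apply, because the adversary has fewer policies. If $\tau_L=1$, the undetectable attack from S3 also applies. That attack learns about $\gamma_k$ only through $\gamma_k^a$, so the receptions are obtained from $(\nu_k,\gamma^a_k)$ through the same memoryless channel as under Policy~1.

\section{The price of stealthiness}
\label{sec:price}

Suppose that $\beta\rho_1<1<\beta\rho_*$. Some plan is then fast enough to track the plant, but no undetectable policy is. In S2, the first inequality is the condition $\lambda_e>1-1/\beta$ used in \cite{lu}. The adversary can remain covert until its holding time reaches $N$ and then switch to the fast plan. The next theorem shows that this is optimal in the exponent for $J_1$, and for $J_{\KL}$ in regular setups. Define
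\[
\kappa_\theta=\frac{\log\beta}{\log(1/\rho_\theta)}-1,\qquad\kappa=\kappa_{\theta_*}.
\]

\begin{thm}\label{thm:price}\textbf{(Growth of the least AEEC):}
In each of S1--S3, let $\beta\rho_1<1<\beta\rho_*$. As $\epsilon\downarrow0$:
\begin{itemize}
\item[i)] $J_1(\epsilon)=\epsilon^{-\kappa+o(1)}$.
\item[ii)] If the setup is regular, or if $\theta_*\ge2$, then $J_{\KL}(\epsilon)=\epsilon^{-\kappa+o(1)}$.
\item[iii)] In all cases, for every $\theta\ge1$ with $\beta\rho_\theta>1$,
\[
\epsilon^{-\min(\theta/2,1)\kappa_\theta+o(1)}\le J_{\KL}(\epsilon)\le\epsilon^{-\kappa+o(1)}.
\]
\end{itemize}
\end{thm}
\begin{proof}
See Appendix~\ref{app:price}.
\end{proof}

A KL budget $\epsilon$ permits perturbations of size $\sqrt\epsilon$, which is the source of the square-root law in \cite{santi2}. One might therefore expect the KL exponent to be half of the $l_1$ exponent. Part ii) shows that in a regular setup the two are equal. Small perturbations can already be offset at no cost. To go further, the adversary has to cause deviations of order one on rare records, and the KL cost of these is proportional to their frequency.

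\section{Secrecy of random withholding}
\label{sec:with}

Consider S1 or S2 with $\tau_i\equiv\tau$, which is the withholding rule of \cite{tsiamis}. Put
\[
p=\lambda\tau,\qquad \omega=\frac{q\lambda}{\lambda_e+q\lambda}.
\]
The number $\omega$ is the probability that, under repeated transmissions, the estimator receives a packet strictly before the adversary does.

\begin{prop}\label{prop:with}
In S1 or S2 with $\tau_i\equiv\tau\in(0,1)$,
\begin{equation}
\rho_*=\max\Big\{q,\ \sup_{s>1}\big(1-p+p\,\omega^{-s}\big)^{-\frac1{s-1}}\Big\}.\label{eq:closed}
\end{equation}
\end{prop}
\begin{proof}
See Appendix~\ref{app:with}.
\end{proof}

If $\beta q\ge1$, the adversary cannot track the plant under any schedule, so we assume $\beta q<1$. Against a passive eavesdropper, a suitable $\tau$ then exists exactly when $\lambda>\lambda_e$, as in \cite{tsiamis}. Hacking leads to a stricter condition, which depends on the plant.

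\begin{coro}\label{cor:with}\textbf{(Random withholding under hacking):}
Consider S1 or S2 with $\beta q<1$. There is a $\tau\in(0,1]$ that gives perfect secrecy against every undetectable policy if and only if
\begin{equation}
\omega>\omega_c(\beta):=\inf_{s>1}\Big(\frac{\beta-1}{\beta^s-1}\Big)^{1/s}.\label{eq:omega}
\end{equation}
This requires both $\beta<2$ and $\lambda_e<\lambda/(1+\lambda)$. Moreover, $\omega_c(\beta)\to e^{-1/e}$ as $\beta\downarrow1$.
\end{coro}
\begin{proof}
See Appendix~\ref{app:cor}.
\end{proof}

\section{Numerical example}
\label{sec:num}

First take random withholding in S1 with $\lambda=0.9$, $\lambda_e=0.2$, and $\tau=0.1$. Then $\omega=18/23$, and the supremum in (\ref{eq:closed}) is attained near $s=3.5$. Table~\ref{tab} lists the decay rate of each holding time and the spectral radius at which the corresponding AEEC becomes infinite.

\begin{table}[h]
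\centering
\caption{Limits of tracking under random withholding}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Receiver & Rate & Critical radius\\
\hline
Passive eavesdropper & $0.980$ & $1.010$\\
Undetectable adversary & $0.955$ & $1.023$\\
Legitimate estimator & $0.910$ & $1.048$\\
Unconstrained adversary & $0.800$ & $1.118$\\
\hline
\end{tabular}
\end{table}

At spectral radius $1.02$, the policy is perfectly secret against passive eavesdropping, but an attack that no test can detect defeats it. At spectral radius $1.04$, secrecy survives all undetectable attacks, and both $J_1$ and $J_{\KL}$ grow with the exponent $\kappa\approx0.70$.

Next take the example of \cite{lu} (arXiv version), where $\beta=1.69$, $\lambda=\lambda_e=0.6$, $\lambda_a=0.95$, and the sensor transmits exactly when $\eta^s_k\ge6$. We consider it in S2, where $\omega=2/7$. Let $S_n=o_1+\dots+o_n$. Since $m_u(0)+m_u(1)/\omega=1$ for every $u$, each plan satisfies $\EE_b[Z_n\omega^{-S_n}]=1$. The Cauchy--Schwarz inequality gives
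\[
V_{2,n}(b)\ge1/\EE_b\,\omega^{-2S_n}.
\]
Under Policy~1 the gaps between receptions are i.i.d. A gap $\Gamma$ is geometric with parameter $0.6$, plus an independent pause of six steps with probability $0.95$. Hence
\[
\omega^{-2}\,\EE\big(\tfrac23\big)^{\Gamma}=\tfrac{49}{4}\cdot\tfrac6{11}\Big(0.05+0.95\big(\tfrac23\big)^6\Big)<0.9 .
\]
If $T_j$ is the time of the $j$th reception, then $\PP(S_n\ge j)\le(3/2)^n\EE(2/3)^{T_j}$. Summing over $j$ gives $\EE\,\omega^{-2S_n}=O((3/2)^n)$. Thus $\rho_2\ge2/3$, so $\beta\rho_2>1$ and $\kappa_2>0.294$, while $\beta\rho_1=0.676$.

By Theorems~\ref{thm:main} and~\ref{thm:price}, every undetectable attack on this system has $J_e=\infty$, and $J_{\KL}(\epsilon)\ge\epsilon^{-0.29}$ for all small $\epsilon$. Both conclusions also hold when the ACKs are not overheard.

\section{Conclusions}
\label{sec:conc}

A hacked sensor can exploit the monitor's uncertainty about its next decision without altering the law of the record. In the three scenarios studied, the value of this freedom is given by one number, the largest of the controlled R\'enyi rates $\rho_\theta$. This number fixes the critical instability and, when $\beta\rho_1<1<\beta\rho_*$, the growth of the adversary's error as the $l_1$ tolerance vanishes. Two questions remain open. One is the exact threshold when the hacked sensor does not know the monitor's record. The other is the exact KL exponent for setups that are not regular and have $\theta_*<2$.

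\appendices
\section{Proof of Lemma \ref{lem:struct}}
\label{app:struct}

We first show that the nonzero entries of all beliefs are bounded below by some $a_0>0$. This is trivial in S1 and S3, so consider S2. From the capped holding time $i$, the outcomes are no reception, a reception with a lost ACK, and an acknowledged reception. Their probabilities are $1-\lambda\tau_i$, $\lambda\tau_i(1-\lambda_a)$, and $\lambda\tau_i\lambda_a$. Let $a$ be the smallest nonzero value among these.

A pattern of ACKs along a given word has positive probability exactly when each reception occurs from a state with $\tau_i>0$. Deleting ACKs only raises the holding times. By the assumption in S2, it therefore preserves positive probability.

Since $\phi(\delta_L,0)=\delta_L$, every $b\in\mathbb B$ arises from some $b^-\in\mathbb B$ through a word $\mathbf o$ of length $L$. Let $j$ be any initial state from which $\mathbf o$ is possible. The pattern without ACKs is possible from $j$ and ends in the state $L$. Now let $i<L$ with $b(i)>0$. Then, from some initial state, a possible pattern has its last ACK at step $L-i$. The pattern whose only ACK is at that step is possible from $j$: it agrees with the first pattern before that step and with the second one afterwards. It ends in $i$.

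So, for $i=L$ and for each $i$ with $b(i)>0$, the probability from $j$ of producing $\mathbf o$ and ending in $i$ is at least $a^L$. It is thus at least $a^L$ times the probability from $j$ of producing $\mathbf o$. Averaging over $j$ with the law $b^-$ gives $b(i)\ge a_0:=a^L$. In particular $\tau(b)\ge a_0\tau_L>0$. As $\lambda<1$, every word is possible in S2.

(i) Each of $\tau(b)$, $1-\tau(b)$, and $p(o\mid b)$ is an average, with weights $b(i)$, of finitely many fixed nonnegative numbers. This gives $c$. The last claim follows from $u\le\tau(b)/c$ and $1-u\le(1-\tau(b))/c$ for $u\in U(b)$.

(ii) A factor of the passive plan equals
\[
1-\lambda_e\tau(b)W_1(o)/p(o\mid b)\le1.
\]
In S1 and S2 it is at most $1-\lambda_ec\min(\lambda,1-\lambda)$ whenever $\tau(b)>0$. This happens at every step in S2. In S1 it happens at least once in any $L+1$ steps, because $L$ silent steps lead to $\delta_L$. In S3, any $L+1$ steps contain a transmission, whose factor is $q$. The claim follows, since $\lfloor n/(L+1)\rfloor\ge n/(2L+2)$ for $n\ge L+1$.

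(iii) Group the beliefs by their supports. From any belief, $L$ steps without a reception lead to $\delta_L$, and this has probability at least $(1-\lambda)^L$. The belief remains at $\delta_L$ with positive probability, and each of the finitely many classes is reachable from $\delta_L$. This gives a common $D$, after decreasing $c$ if necessary.

(iv) Beliefs with equal supports have the same possible words, and their successors again have equal supports. Since $U(b)$ depends only on the support, they have the same plans. Also $b\le b'/a_0$ entrywise, so $\PP_b(\mathbf o)\le\PP_{b'}(\mathbf o)/a_0$. The claim follows from (\ref{eq:V}) once $c\le a_0$.

\section{Proof of Proposition \ref{prop:conv}}
\label{app:conv}

Fix $k\ge D$. Let $E_j$ be the event that the adversary receives nothing at the times $k+1,\dots,k+j$, and put
\[
\zeta_j=\PP(E_j\mid o_{1:k+j})\in[0,1],\qquad\zeta_0=1.
\]
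Fix $j<n$ and a record $o_{1:k+j}$. Write $b$, $t$, and $\Delta$ for the values at time $k+j$. Let $u=\PP(\nu_{k+j+1}=1\mid E_j,o_{1:k+j})$, with $u=\tau(b)$ if $\zeta_j=0$. The next channel outcomes are independent of the past and of the decision. Hence Bayes' rule gives $\zeta_{j+1}=\zeta_jm_u(o)/p_t(o)$ when the next symbol is $o$. We claim that
\begin{multline}
\EE\big[\zeta_{j+1}^\theta V_{\theta,n-j-1}(b_{k+j+1})\mid o_{1:k+j}\big]\\
\ge(1-\delta)^{2\theta}\zeta_j^\theta V_{\theta,n-j}(b)-\Big(\frac{\Delta}{\delta c}\Big)^\alpha.\label{eq:step}
\end{multline}
The first term on the right is at most $\zeta_j^\theta\le1$. There are three cases.

\emph{Case 1: $\Delta>\delta c$.} The right side is negative.

\emph{Case 2: $u$ is at distance more than $\delta$ from $U(b)$.} Then $\tau(b)\in\{0,1\}$. From $\zeta_ju\le t$ and $\zeta_j(1-u)\le1-t$ we get $\zeta_j\delta\le\Delta$. As $\alpha\le\theta$, we have $\zeta_j^\theta\le\zeta_j^\alpha\le(\Delta/\delta)^\alpha$, so the right side is at most zero.

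\emph{Case 3: $\Delta\le\delta c$, and the point $u'\in U(b)$ nearest to $u$ satisfies $|u-u'|\le\delta$.} Either $u'=u$ or $u'\in\{0,1\}$, and in both cases $m_u\ge(1-\delta)m_{u'}$. For each $o$ with $p(o\mid b)>0$, we have $|p_t(o)-p(o\mid b)|\le\Delta\le\delta p(o\mid b)$. Hence $0<p_t(o)\le p(o\mid b)/(1-\delta)$. Keeping only these symbols, the left side of (\ref{eq:step}) is at least
\[
(1-\delta)^{2\theta-1}\zeta_j^\theta\sum_o\frac{m_{u'}(o)^\theta}{p(o\mid b)^{\theta-1}}V_{\theta,n-j-1}(\phi(b,o)).
\]
The claim follows from (\ref{eq:dp}).

Taking expectations in (\ref{eq:step}) and iterating gives
\begin{align}
&\PP(\eta^e_{k+n}\ge n)=\EE\zeta_n\ge\EE\zeta_n^\theta\nonumber\\
&\quad\ge(1-\delta)^{2\theta n}\EE V_{\theta,n}(b_k)-(\delta c)^{-\alpha}\sum_{j=0}^{n-1}\EE\Delta_{k+j}^\alpha.\label{eq:iter}
\end{align}
By Lemma~\ref{lem:struct}-iv) and (\ref{eq:rho}), there is a class on which
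\[
V_{\theta,n}\ge c^{\theta-1}\|V_{\theta,n}\|\ge c^{\theta-1}\rho_\theta^n.
\]
The total variation distance between $p_{t_j}$ and $p(\cdot\mid b_j)$ is at most $\Delta_j$. Couple the symbols after time $k-D$, one step at a time, with a reference process started from $b_{k-D}$. By Lemma~\ref{lem:struct}-iii), $b_k$ lies in this class with probability at least $c-\sum_{j=k-D}^{k-1}\EE\Delta_j$. Substituting into (\ref{eq:iter}) and averaging over $k$ proves (\ref{eq:conv}).

Finally, let the setup be regular and $d_{\KL}<\infty$. The divergence $\KL(\mathcal P_1^T\|\mathcal P_0^T)$ is nondecreasing in $T$, so it is finite for every $T$. Symbols with $p(o\mid b)=0$ thus have probability zero. This forces $t=0$ when $\tau(b)=0$. It also forces $t=1$ when $\tau(b)=1$, which in a regular setup occurs only in S3. So Case~2 has probability zero, and it was the only case that used $\alpha\le\theta$.

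\section{Proof of Lemma \ref{lem:plan}}
\label{app:plan}

Fix $\rho'\in(\rho_*,\rho)$ and choose, in this order:
\begin{itemize}
\item $h>0$ with $c^{-h}\rho'<\rho$, and put $\theta_i=1+ih$;
\item an integer $I\ge1$ with $e^{-g\theta_I}\le\rho'$;
\item $\sigma\in(0,g)$ with $\rho'':=e^{\sigma\theta_I}c^{-h}\rho'<\rho$;
\item an integer $B\ge L+1$ with $(\rho'')^B\le\rho^B/2$ and $\|V_{\theta_i,B}\|\le(\rho')^B$ for $0\le i<I$;
\item $H>1$ with $I\bar X^{\theta_I}/H\le\rho^B/2$, where $\bar X=(e^\sigma/c)^B$.
\end{itemize}
The choice of $B$ is possible because $\rho_{\theta_i}\le\rho_*<\rho'$ for each of the finitely many orders.

Define the potential
\[
\Phi(Y)=\sum_{i=0}^I\Phi_i(Y),\qquad\Phi_i(Y)=H^{-i^2}Y^{\theta_i}.
\]
For $Y>0$, put $s=h\log Y/(2\log H)$, so that
\[
\Phi_i(Y)=YH^{s^2}H^{-(i-s)^2}.
\]
Let $j=j(Y)=\min\{I,\max\{0,\lfloor s\rfloor\}\}$. If $0\le i<j$, then $s\ge j$ and $(i-s)^2\ge(j-s)^2+1$. If $j+1<i\le I$, then $s<j+1$ and $(i-s)^2\ge(j+1-s)^2+1$. Therefore
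\begin{equation}
\Phi_i(Y)\le\Phi(Y)/H\qquad\text{for }i\notin\{j,j+1\}.\label{eq:dom}
\end{equation}

The plan runs in blocks of length $B$. At the start of block $l=0,1,\dots$, compute $Y_l=e^{\sigma lB}Z_{lB}$ and $j=j(Y_l)$. If $j<I$, use during this block a plan attaining $V_{\theta_j,B}$ at the current belief. If $j=I$, or if $Y_l=0$, use the passive plan. A weight that has reached zero stays zero, so assume $Y_l>0$.

Let $Z'$ be the product of the factors $r$ in the block, and let $X=e^{\sigma B}Z'=Y_{l+1}/Y_l$. Then $Z'\le c^{-B}$ and $X\le\bar X$. Write $\EE_l$ for the expectation under $\PP_b$ given $o_{1:lB}$. We have
\[
\EE_l(Z')^{\theta_j}\le(\rho')^B.
\]
For $j<I$ this is the choice of $B$. For $j=I$ it follows from Lemma~\ref{lem:struct}-ii) and the choice of $I$. Since $(Z')^h\le c^{-hB}$, we obtain
\[
\EE_lX^{\theta_i}\le(\rho'')^B\qquad\text{for }i\in\{j,j+1\},\ i\le I.
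\]
There are at most $I$ other indices. For these we use $X^{\theta_i}\le\bar X^{\theta_I}$ and (\ref{eq:dom}). Thus
\[
\EE_l\Phi(Y_{l+1})\le\Big((\rho'')^B+\frac{I\bar X^{\theta_I}}H\Big)\Phi(Y_l)\le\rho^B\Phi(Y_l).
\]
Since $Z_{lB}\le Y_l\le\Phi(Y_l)$ and $Y_0=1$, it follows that $\EE_bZ_{lB}\le\Phi(1)\rho^{lB}$.

If $Y_l\ge H^{2I/h}$, then $j=I$, and $X\le e^{(\sigma-g)B}\le1$ on every possible word. Otherwise $Y_{l+1}\le H^{2I/h}\bar X$. By induction, $Y_l\le H^{2I/h}\bar X$ for all $l$, that is, $Z_{lB}\le H^{2I/h}\bar Xe^{-\sigma lB}$.

Within a block the weight grows by a factor of at most $c^{-B}$. Both bounds in (\ref{eq:plan}) follow, with a constant that does not depend on $b$.

\section{Proof of Proposition \ref{prop:ach}}
\label{app:ach}

Put $\delta=c\min(1/2,g/4)$ and
\[
a_i=2K_1e^{-gM/2}e^{-\sigma(i-M)},\qquad i\ge M.
\]
Choose $M\ge L+1$ so that $\sum_{i\ge M}a_i\le\delta$. Then choose $N_0>M$ so that $a_{N-1}\le c/(2N)$ for all finite $N\ge N_0$. We prove by induction on $k$ that, on every record,
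\begin{equation}
z_k(i)\le a_i,\qquad M\le i<N.\label{eq:ind}
\end{equation}
This holds at $k=0$, since $\eta^e_0=0$. Suppose that it holds at all times $l\le k$.

\emph{The balancing probability is admissible.} If $\tau(b_l)\in\{0,1\}$, the numerator in (\ref{eq:bal}) vanishes and $\bar u_l=\tau(b_l)$. Otherwise,
\[
|\bar u_l-\tau(b_l)|\le\delta/(1-\delta)\le2\delta\le c .
\]
In both cases Lemma~\ref{lem:struct}-i) gives $\bar u_l\in U(b_l)$ and
\begin{equation}
m_{\bar u_l}\le(1+2\delta/c)\,m_{\tau(b_l)}\le e^{g/2}m_{\tau(b_l)}.\label{eq:young}
\end{equation}
All probabilities used so far thus lie in the sets $U(b_l)$. The record up to time $k+1$ is therefore a possible word. By (\ref{eq:bal}),
\begin{equation}
\PP(\nu_{l+1}=1\mid o_{1:l},\,\eta_l^e<N)=\tau(b_l).\label{eq:match}
\end{equation}

\emph{The posterior remains small.} Fix a record and let $\Pi=\PP(o_{1:l},\,\eta^e_l<N)$. For $i+1<N$,
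\[
\PP(o_{1:l+1},\,\eta^e_{l+1}=i+1)=\Pi\,z_l(i)\,m_{u_l(i)}(o_{l+1}).
\]
Let $N$ be finite. The holding time can leave $\{0,\dots,N-1\}$ only from $N-1$. So (\ref{eq:match}) and Lemma~\ref{lem:struct}-i) give
\[
\PP(o_{1:l+1},\,\eta^e_{l+1}<N)\ge\Pi\,p(o_{l+1}\mid b_l)\Big(1-\frac{z_l(N-1)}c\Big).
\]
Dividing, we get
\begin{equation}
z_{l+1}(i+1)\le\chi\,z_l(i)\,r(b_l,u_l(i),o_{l+1}),\label{eq:post}
\end{equation}
where $\chi=(1-\frac1{2N})^{-1}$ satisfies $\chi^N\le2$. If $\Pi=0$, the left side is zero. If $N=\infty$, (\ref{eq:post}) holds with $\chi=1$.

Now let $M\le i<N$. If $i>k+1$, then $z_{k+1}(i)=0$. Otherwise, apply (\ref{eq:post}) $i$ times, starting from $z_{k+1-i}(0)\le1$. By (\ref{eq:young}) and Lemma~\ref{lem:struct}-ii), the first $M$ factors $r$ have product at most $e^{gM/2}e^{-gM}$. The remaining factors form the weight of one covert plan, which is at most $K_1e^{-\sigma(i-M)}$. Hence $z_{k+1}(i)\le a_i$. This proves (\ref{eq:ind}), so the policy is well defined.

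\emph{The tail bound.} Condition on the record and on $\eta^e=M$ at some time, with belief $b$. For $n\le N-M$, the probability of $n$ further steps without a reception at the adversary is
\[
\sum_{\mathbf o}m(\mathbf o)=\EE_bZ_n\le K_1\rho^n.
\]
In the same way, from $\eta^e=N$ this probability is at most $K_2\tilde\rho^{\,n}$. These bounds give (\ref{eq:tail}), with a constant independent of $N$.

\emph{Stealthiness.} Let $\pi_k=\PP(\eta^e_k\ge N\mid o_{1:k})$. By (\ref{eq:match}),
\[
t_k=(1-\pi_k)\tau(b_k)+\pi_ku'
\]
for some $u'\in U(b_k)$. Hence $\Delta_k\le\pi_k$. By convexity and Lemma~\ref{lem:struct}-i),
\[
\KL\big(p_{t_k}\,\|\,p(\cdot\mid b_k)\big)\le\pi_k\log(1/c).
\]
If $N=\infty$, then $\pi_k=0$. Otherwise (\ref{eq:tail}) gives $\EE\pi_k\le K_3\rho^N/(1-\tilde\rho)$. The chain rule completes the proof, after enlarging $K_3$.

\section{Proof of Theorem \ref{thm:price}}
\label{app:price}

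\emph{Upper bounds.} Choose $\beta'>\beta$ and $\tilde\rho>\rho_1$ with $\beta'\tilde\rho<1$, and let $\rho\in(\rho_*,1)$. Use Policy~2 with the smallest $N\ge N_0$ such that $K_3\rho^N\le\epsilon$. It satisfies both tolerances, and $N=\log(1/\epsilon)/\log(1/\rho)+O(1)$. Since $\beta'\tilde\rho<1<\beta'\rho$, summing (\ref{eq:tail}) against (\ref{eq:trace}) gives $J_e=O((\beta'\rho)^N)$. Letting $\rho\downarrow\rho_*$ and $\beta'\downarrow\beta$ shows that $J_1(\epsilon)$ and $J_{\KL}(\epsilon)$ are at most $\epsilon^{-\kappa+o(1)}$.

\emph{Lower bounds.} Fix $\theta$ with $\beta\rho_\theta>1$. Put $\psi=1$ for $J_1$, and also for $J_{\KL}$ in a regular setup. Put $\psi=\min(\theta/2,1)$ for $J_{\KL}$ otherwise. By (\ref{eq:pinsker}), the quantity $d_\alpha$ in Proposition~\ref{prop:conv} is $O(\epsilon^\psi)$, and $Dd_1\le c/2$ for small $\epsilon$. Both bounds are uniform over the policies that meet the tolerance.

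Take $\hat\rho\in(1/\beta,\rho_\theta)$, and choose $\delta$ so that $\bar\rho=(1-\delta)^{2\theta}\rho_\theta>\hat\rho$. Let
\[
n=\big\lfloor\psi\log(1/\epsilon)/\log(1/\hat\rho)\big\rfloor,
\]
so that $\epsilon^\psi\le\hat\rho^{\,n}$. For all small $\epsilon$, (\ref{eq:conv}) gives
\[
F(n)\ge\tfrac12c^\theta\bar\rho^{\,n}-O(n\hat\rho^{\,n})\ge\hat\rho^{\,n}.
\]
By (\ref{eq:trace}), $J_e\ge K_0^{-1}(\beta\hat\rho)^n-K_0$. Letting $\hat\rho\uparrow\rho_\theta$ shows that the infimum of $J_e$ is at least $\epsilon^{-\psi\kappa_\theta+o(1)}$. This proves iii). Taking $\theta=\theta_*$ proves i) and ii).

\section{Proof of Proposition \ref{prop:with}}
\label{app:with}

Put $\mu=\lambda_e+q\lambda<1$ and $y=\mu u$. Then $m_u(1)=\omega y$ and $m_u(0)=1-y$. The recursion (\ref{eq:dp}) does not depend on the belief, so
\begin{align*}
\rho_\theta&=\min_{0\le y\le\mu}\Psi(\theta,y),\\
\Psi(\theta,y)&=(\omega y)^\theta p^{1-\theta}+(1-y)^\theta(1-p)^{1-\theta}.
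\end{align*}
In particular $\rho_1=\Psi(1,\mu)=q$.

Let $\theta>1$ and $s=\theta/(\theta-1)$. On $[0,1]$, the convex function $\Psi(\theta,\cdot)$ has the minimizer and the minimum
\[
y_\theta=\frac{p\omega^{-s}}{1-p+p\omega^{-s}},\qquad
G(\theta)=(1-p+p\omega^{-s})^{-\frac1{s-1}}.
\]
Since $\rho_\theta\ge G(\theta)$, the rate $\rho_*$ is at least the right side of (\ref{eq:closed}).

As $\theta$ increases, $y_\theta$ decreases from $1$ to $p/(p+\omega(1-p))$. This limit is less than $\mu$ because $p<\lambda$. So $y_{\theta_c}=\mu$ for some $\theta_c>1$. For $\theta\ge\theta_c$, we have $\rho_\theta=G(\theta)$. On $[1,\theta_c]$, we have $\rho_\theta=\Psi(\theta,\mu)$. This is convex in $\theta$, and hence at most $\max\{q,G(\theta_c)\}$. This proves (\ref{eq:closed}). Together with Proposition~\ref{prop:rates}, it also shows that the supremum over $s$ is attained if $\rho_*>q$.

\section{Proof of Corollary \ref{cor:with}}
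\label{app:cor}

Under an undetectable policy, the estimator's receptions are i.i.d.\ with parameter $p$. By (\ref{eq:trace}), $J_l<\infty$ if and only if $p>p_c:=1-1/\beta$. The choice $\tau=1$ gives no secrecy, since $\beta q<1$.

For $\tau<1$, Theorem~\ref{thm:main} and Appendix~\ref{app:with} show that all undetectable policies have $J_e=\infty$ if and only if
\begin{equation}
1-p+p\omega^{-s}\le\beta^{s-1}\label{eq:cond}
\end{equation}
for some $s>1$. The left side is continuous and strictly increasing in $p$. At $p=\lambda$, Jensen's inequality shows that it is at least
\[
(1-\lambda+\lambda/\omega)^s=q^{-s}>\beta^{s-1}.
\]
So (\ref{eq:cond}) holds for some $p\in(p_c,\lambda)$ exactly when it holds strictly at $p=p_c$. This reads $(\beta-1)\omega^{-s}<\beta^s-1$, and the existence of such an $s$ is (\ref{eq:omega}).

Write $\Sigma=(\beta^s-1)/(\beta-1)$, which increases with $\beta$ by convexity. If $\beta\ge2$, then $\Sigma<\beta^s$, so $\omega_c\ge1/\beta>q\ge\omega$ and (\ref{eq:omega}) fails. If $\beta<2$, then $\Sigma<2^s$, so $\omega_c\ge1/2$. The inequality $\omega>1/2$ is equivalent to $\lambda_e<\lambda/(1+\lambda)$. Finally, $s\le\Sigma\le s\beta^{s}$ and $\inf_{s>1}s^{-1/s}=e^{-1/e}$. Hence $e^{-1/e}/\beta\le\omega_c(\beta)\le e^{-1/e}$, which gives the limit.

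\end{document}
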